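# Detection Limits for Tests Based on the Marginal Probability Generating Function in Nearly Unstable Time Series of Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least squares version of the goodness-of-fit test of Hudecová, Hušková and Meintanis for the Poisson INAR(1) model uses only the marginal empirical probability generating function and the least squares estimator. We determine, up to logarithmic factors, what any test with these inputs can detect. The series is stationary with fixed innovation mean, and $1-p$ lies between two negative powers of the sample size $T$, where $p$ is the thinning probability. For a finitely supported perturbation of the Poisson innovation law that first changes the $k$th moment, $k\ge3$, the smallest detectable size is
$$\min\Big\{\max\big(T^{-1/4},(1-p)^{1/4}\big),\ \big(T(1-p)^{k-1}\big)^{-1/2}\Big\}.$$
Thus the rate does not improve while $T$ grows from $(1-p)^{-1}$ to $(1-p)^{-(k-1/2)}$. It is attained by a test that ignores the order of the observations. In the same regime, this test is consistent against every non-degenerate, non-Poisson innovation law with an exponential moment.

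*AMS Subject Classification:* 62M10, 62M02, 62F05

## 1. Introduction

Let $\{Y_t\}$ be a stationary first order integer autoregression, INAR(1), with thinning probability $p$, and consider the hypothesis that its innovations are Poisson. Hudecová et al. [8] test this hypothesis through an equation satisfied by the marginal probability generating function (PGF). Their statistic needs only the histogram of the observations and a parameter estimate, for which they use conditional least squares (CLS). For fixed $p$ they establish consistency and indicate sensitivity to alternatives of size $T^{-1/2}$. Their simulations single out no best weight function. We ask how much could be gained by another weight, or by any other use of the same inputs.

Other tests of the marginal law are studied by Weiß [15]. Tests based on joint or conditional PGFs appear in [6, 9, 11, 14], and Faymonville et al. [6] derive power under $T^{-1/2}$ alternatives. These works concern a fixed stationary null model. We consider the nearly unstable case $p\to1$, which Ispány et al. [10] and Drost et al. [5] studied for inference on $p$ from the ordered sample. We know of no earlier bound, in this regime, on the power of all tests based on the histogram.

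We take $1-p$ polynomially small in $T$ and consider finitely supported perturbations that keep the Poisson mean and variance. The main result is a lower bound for every test based on the histogram and the CLS estimator. It concerns their exact joint law, and so covers tests that use arbitrarily fine features of the histogram. We also construct a test that attains it up to logarithms.

The rate can be understood as follows. A persistent series occupies roughly $\min\{T,(1-p)^{-1}\}^{1/2}$ cells. The roughness of the histogram from cell to cell reflects the innovation law, but each cell supplies a bounded amount of such information, however large its count. The shape of the marginal law becomes more informative only for much longer series.

Several ingredients have precedents. The roughness is described by a function having the form of the spectrum of a renewal process [1]; related functionals of Brownian local time are treated in [2]. The lower bound uses switching moves in the spirit of Diaconis and Sturmfels [4], the exchangeability of excursions [3], and a borderline version of Young's estimate [16]. Our uniqueness proof adapts an argument for badly approximable functions [12].

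Section 2 introduces the statistics and Section 3 gives formulas for computing them. The results are stated in Section 4 and proved in the Appendix.

## 2. Test statistics

We observe $Y_1,\dots,Y_T$ from the stationary solution of
$$Y_t=p\circ Y_{t-1}+\varepsilon_t. \tag{1}$$
Given the past, $p\circ Y_{t-1}$ is binomial with parameters $(Y_{t-1},p)$, and $\varepsilon_t$ is independent of it with law $G$, PGF $g$ and mean $\theta>0$. Put
$$a=1-p,\qquad \lambda=\mathbb EY_t=\theta/a.$$
The null hypothesis $\mathcal H_0$ is that $G=\mathsf{Po}(\theta)$ for some $\theta$.

### 2.1. Tests based on the marginal PGF

Let $L(x)=\#\{1\le t\le T:Y_t=x\}$ and $\widehat g_T(z)=T^{-1}\sum_xL(x)z^x$. The statistic of [8] is
$$S_T=T\int_0^1\Big\{\widehat g_T(u)-e^{\widehat\theta(u-1)}\,\widehat g_T\big(1+\widehat p(u-1)\big)\Big\}^2w(u)\,du .$$
We call a test, possibly randomized, *marginal* if it depends on the data only through
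$$\mathcal D_T=(L,\ Y_1,\ Y_T,\ V),\qquad V=\sum_{t=2}^TY_{t-1}Y_t .$$
Both $\widehat g_T$ and the CLS estimator $(\widehat p,\widehat\theta)$ are functions of $\mathcal D_T$. Hence the CLS bootstrap test of [8] is marginal, even if $w$ depends on $T$ or on $\mathcal D_T$. So is every test based on the empirical distribution function of the counts, with CLS or Yule–Walker estimates.

### 2.2. A test that ignores the order

For $z=e^{i\omega}$, $0<\omega<2\pi$, define
$$\varphi_G(z)=e^{\theta(1/z-1)}g(z),\qquad f_G(\omega)=\frac{1-|\varphi_G(z)|^2}{|1-\varphi_G(z)|^2}=2\,\mathrm{Re}\,\frac1{1-\varphi_G(z)}-1 .$$
Here $\varphi_G$ is the limit of $\mathbb Ez^{Y_t-Y_{t-1}}$ as $p\to1$. For $G=\mathsf{Po}(\theta)$ we have $f_G(\omega)=\coth\{\theta(1-\cos\omega)\}$. For $x\in[\pi/2,\pi]$ put
$$\widehat F_T(x)=\int_{\pi/2}^xT|\widehat g_T(e^{i\omega})|^2d\omega,\qquad F_G(x)=\int_{\pi/2}^xf_G(\omega)\,d\omega .$$
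Let $\|\cdot\|$ be the norm of $L^2[\pi/2,\pi]$ and $\bar Y$ the sample mean. For a fixed integer $k\ge3$ set
$$R_T=\inf_{\theta'>0}\big\|\widehat F_T-F_{\mathsf{Po}(\theta')}\big\|,\qquad U_T=\frac{\sqrt T}{\bar Y^{(k+1)/2}}\,\frac{d^k}{du^k}\Big\{e^{-\bar Y(u-1)}\widehat g_T(u)\Big\}\Big|_{u=1}.$$
We reject $\mathcal H_0$ if
$$R_T>\min(T,\bar Y)^{-1/4}\log^2T\qquad\text{or}\qquad|U_T|>\log T, \tag{2}$$
and accept if $\bar Y=0$. This test depends on $L$ alone.

## 3. Computations

Put $J(d,x)=\{\sin(dx)-\sin(d\pi/2)\}/d$ for $d\ne0$, and $J(0,x)=x-\pi/2$. Then
$$\widehat F_T(x)=\frac1T\sum_{y,y'}L(y)L(y')J(y-y',x),$$
so $R_T$ requires only quadrature and a one-dimensional minimization. If $\widehat m_j$ is the $j$th empirical factorial moment, the derivative in $U_T$ equals $\sum_{j=0}^k\binom kj(-\bar Y)^{k-j}\widehat m_j$.

## 4. Asymptotic results

We let $p=p_T$ and use the following assumptions.

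**(A.1)** The series is the stationary solution of (1), the mean $\theta$ is fixed, and $T^{-\kappa}\le a\le T^{-1/\kappa}$ for some fixed $\kappa\ge1$.

**(A.2)** The innovation laws $G_T$ converge weakly to a non-degenerate law, and $\sup_T\sum_je^{bj}G_T(j)<\infty$ for some $b>0$.

Fix $k\ge3$ and a real polynomial $q$ with $q(1)\neq0$. The local alternatives $G_\delta$ have PGF
$$g_\delta(z)=e^{\theta(z-1)}+\delta H(z),\qquad H(z)=(z-1)^kq(z). \tag{3}$$
For small $\delta>0$ this is a law whose first $k-1$ moments are Poisson and whose $k$th moment is not. Write $\mathbb E_\delta$ for expectation under (1) and (3), and define
$$\rho_T=\begin{cases}T^{-1/4}, & T\le a^{-1},\\[2pt] a^{1/4}, & a^{-1}\le T\le a^{-(k-1/2)},\\[2pt] (Ta^{k-1})^{-1/2}, & T\ge a^{-(k-1/2)}.\end{cases}$$

### 4.1. Lower bound

**Theorem 4.1.** *Let (A.1) hold and $k\ge3$. There are constants $\delta_0,C>0$, depending only on $\theta$, $\kappa$ and $H$, such that every marginal test $\psi$ satisfies*
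$$|\mathbb E_\delta\psi-\mathbb E_0\psi|\le C(\log T)^C\,\frac{\delta}{\rho_T}+\frac CT,\qquad 0\le\delta\le\delta_0 .$$
*The test may depend on $p$, $\theta$, $H$ and $\delta$.*

Thus power asymptotically equals size whenever $\delta=o\{\rho_T(\log T)^{-C}\}$.

**Remark 4.2.** The loss comes from the reduction to $\mathcal D_T$. Choose $|z|=1$ with $H(z)\ne0$. Subtracting conditional expectations gives
$$\frac1{\sqrt T}\sum_{t=2}^T\Big\{z^{Y_t-Y_{t-1}}-(p+a/z)^{Y_{t-1}}e^{\theta(z-1)}\Big\}=\delta\sqrt T\,H(z)\big\{e^{\theta(1/z-1)}+o_P(1)\big\}+O_P(1).$$
So with $p$ and $\theta$ known, as Theorem 4.1 allows, the ordered sample detects every $\delta\gg T^{-1/2}$.

### 4.2. Attainment of the bound

The histogram estimates $F_G$ even when $Ta\to0$, that is, when the series is much shorter than its correlation time.

**Theorem 4.3.** *Under (A.1) and (A.2),*
$$\|\widehat F_T-F_{G_T}\|=O_P\big\{(T^{-1/4}+a^{1/4})\log T\big\}.$$

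Although $f_G$ retains only the real part of $1/(1-\varphi_G)$, it characterizes the Poisson law.

**Theorem 4.4.** *Let $G$ and $\widetilde G$ have positive means and finite exponential moments of some order.*

*(i) If the means agree and $f_G\le f_{\widetilde G}$ on $(0,2\pi)$, then $G=\widetilde G$.*

*(ii) If $f_G=f_{\mathsf{Po}(\theta')}$ on an interval for some $\theta'>0$, then $G=\mathsf{Po}(\theta')$.*

**Theorem 4.5.** *Let (A.1) hold. The rejection probability of the test (2) tends*

*(i) to zero under $\mathcal H_0$;*

*(ii) to one under every fixed non-degenerate, non-Poisson innovation law with a finite exponential moment;*

*(iii) to one under (3), if $\rho_T\log^3T\le\delta\le\delta_0$.*

**Remark 4.6.** Theorems 4.1 and 4.5 leave a gap of a power of $\log T$. The lower bound does not cover perturbations of the variance ($k=2$), or tests that use the maximum likelihood estimator, which depends on more than $\mathcal D_T$. We do not claim that $S_T$ itself attains $\rho_T$. The thresholds in (2) are conservative and are not calibrated for finite samples.

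## Appendix. Proofs

Throughout, $T$ is large and
$$\ell=\lceil\log T\rceil,\qquad n=\min(T,\lambda)^{1/2}.$$
Then $1/\rho_T$ is of order $\sqrt n+(Ta^{k-1})^{1/2}$. Constants $c,C>0$ may change from line to line, and $A\lesssim B$ means $A\le C\ell^CB$. A quantity is *negligible* if it is $O(T^{-r})$ for every $r$, and an event is negligible if its probability is. By (A.1), $\lambda$ lies between two positive powers of $T$.

Let $\pi(x)$ denote the $\mathsf{Po}(\lambda)$ probabilities. Define the Charlier polynomials by $\sum_j\Pi_j(y)s^j/j!=(1+s)^ye^{-\lambda s}$. They form an orthogonal basis of $L^2(\pi)$ with squared norms $j!\lambda^j$, and
$$\sum_x\pi(x)\frac{\Pi_j(x)}{\lambda^j}v^x=(v-1)^je^{\lambda(v-1)},\qquad|\Pi_j(y)|\le C\big(|y-\lambda|+\sqrt\lambda\big)^j. \tag{4}$$
The inequality is Cauchy's estimate. Comparing coefficients of $s^j$ under (3) gives
$$\mathbb E_\delta\{\Pi_j(Y_t)\mid Y_{t-1}\}=p^j\Pi_j(Y_{t-1})+\delta\,k!\,q(1)\mathbf 1\{j=k\},\qquad j\le k. \tag{5}$$
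For $\delta=0$ this holds for all $j$.

### Proof of Theorem 4.1

We first pass to a nearby family of chains whose marginal law is exactly $\pi$. We then show that its score is nearly uncorrelated with every bounded function of $\mathcal D_T$.

**Step 1. An auxiliary chain.** Let $P_\delta$ be the transition matrix under (3). The array $\mu_0(x,y)=\pi(x)P_0(x,y)$ is the law of $(X+D,X+\varepsilon)$, where $X\sim\mathsf{Po}(p\lambda)$ and $D,\varepsilon\sim\mathsf{Po}(\theta)$ are independent. In particular it is symmetric. The array $\pi(x)P_\delta(x,y)$ has generating function $\Gamma(v,z)g_\delta(z)$, where
$$\Gamma(v,z)=\exp\{p\lambda(vz-1)+\theta(v-1)\}.$$
Write
$$\Gamma H=(v-1)(z-1)\mathcal K+\Gamma\,(vz-1)^{k-1}(z-1)q(z),\qquad \mathcal K=\Gamma\,q(z)\,\frac{(z-1)^{k-1}-(vz-1)^{k-1}}{v-1}, \tag{6}$$
and let $K^\circ(x,y)$ be the coefficients of $\mathcal K$.

The polynomial $\mathcal K/\Gamma$ contains only monomials $v^iz^j$ with $i<j$. For $i\le j$, the function $\Gamma v^iz^j$ corresponds to shifting $X$ by $i$ and fixing $\varepsilon=j-i$. Its coefficients are therefore at most $C(1+x/\lambda)^i\mu_0(x,y)$. Applying this to $\mathcal K$, $v\mathcal K$, $z\mathcal K$ and $vz\mathcal K$ gives
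$$|K^\circ(x,y)|\le C(1+x/\lambda)^C\mu_0(x+i,y+j),\qquad i,j\in\{0,1\}. \tag{7}$$

Let $W=\{x:|x-\lambda|\le\ell\sqrt\lambda\}$, and let $W'$ be the concentric interval of twice the length. Leaving $W$ has negligible probability under $\pi$. So does a $P_0$-jump of size at least $\ell-1$, uniformly over starting points in $W'$. Put
$$K(x,y)=K^\circ(x,y)\mathbf 1\{x\in W,\ |y-x|<\ell\},$$
$$\nu(x,y)=K(x-1,y-1)-K(x-1,y)-K(x,y-1)+K(x,y).$$
Then $\nu$ has zero row and column sums and vanishes for $|x-y|>\ell$. Also $|\nu|\le C\mu_0$.

Choose $\delta_0$ so that $\delta_0|\nu|\le\mu_0/2$ and $G_\delta\ge G_0/2$ for $\delta\le\delta_0$. For $0\le\tau\le\delta_0$ define
$$\bar P_\tau(x,y)=P_0(x,y)+\tau\nu(x,y)/\pi(x).$$
Obtain $P^{(\tau)}$ from $\bar P_\tau$ by replacing each jump longer than $\ell$ by a stay. Both matrices have stationary law $\pi$; for $P^{(\tau)}$ this uses the symmetry of $\mu_0$.

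**Lemma A.1.** *The laws of $(Y_1,\dots,Y_T)$ under the stationary chains $P_\delta$ and $P^{(\delta)}$ differ in total variation by at most $C\delta\{\ell+(Ta^{k-1})^{1/2}\}$ plus a negligible term.*

*Proof.* Let $r(x,y)$ be the coefficients of the last term in the decomposition (6) of $\Gamma H$. Apply the identity in (4) with $p\lambda$ in place of $\lambda$. It shows that $r/\mu_0$ is the conditional expectation, given $(X+D,X+\varepsilon)$, of a bounded function of $\varepsilon$ times a function of $X$ with second moment $(k-1)!(p\lambda)^{1-k}$. Hence $\sum r^2/\mu_0\le Ca^{k-1}$. By (7), truncating $K^\circ$ has negligible effect on this norm. Since $P_\delta\ge P_0/2$,
$$\sum_{x,y}\pi(x)\frac{\{\bar P_\delta(x,y)-P_\delta(x,y)\}^2}{P_\delta(x,y)}\le C\delta^2a^{k-1}.$$

Start $\bar P_\delta$ and $P_\delta$ from $\pi$ and run them for $J+T$ steps, where $J=\lceil\ell^2/a\rceil$. The first chain is stationary. The chain rule for relative entropy and Pinsker's inequality therefore bound their distance by $C\delta\{(J+T)a^{k-1}\}^{1/2}$.

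The second chain can be coupled with its stationary version so that they agree once all initial individuals have been thinned out. This fails by time $J$ with probability at most $2\lambda p^J$, which is negligible. Suppressing long jumps also has negligible effect. ∎

Until the end of Step 5, $(Y_t)_{t\ge0}$ is the stationary chain with matrix $P=P^{(\tau)}$, and all bounds are uniform in $\tau$. Put $\mathcal F_t=\sigma(Y_0,\dots,Y_t)$ and $\mu(x,y)=\pi(x)P(x,y)$. The score for $\tau$ is
$$\Sigma=\sum_{t=1}^{T-1}\frac{\nu(Y_t,Y_{t+1})}{\mu(Y_t,Y_{t+1})}.$$
We shall prove that
$$|\mathbb E\,\psi\Sigma|\lesssim\sqrt n\qquad\text{for every function }\psi\text{ of }\mathcal D_T\text{ with }|\psi|\le1. \tag{8}$$
Since $\frac{d}{d\tau}\mathbb E\psi=\mathbb E\,\psi\Sigma$, the theorem follows by integrating over $[0,\delta]$ and applying Lemma A.1 at both ends.

Put $\gamma(x,y)=K(x,y)/\pi(x)$ and $\bar\gamma(x)=\sum_y\gamma(x,y)$. The following properties hold for $x\in W'$.

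* **(P1)** $P(x,y)\ge c$ if $|y-x|\le1$, and $\pi(x+1)/\pi(x)=1+O(\ell/\sqrt\lambda)$.
* **(P2)** $|\gamma(x,y)|\le CP(x+i,y+j)$ for $i,j\in\{0,1\}$.
* **(P3)** $P(x,y)\ge c\sum_{y'\le y}P(x,y')$ for $y<x$, and $P(x,y)\ge c\sum_{y'\ge y}P(x,y')$ for $y>x$.
* **(P4)** $|\sum_y(y-x)P(x,y)|\lesssim\lambda^{-1/2}$, and $\mathbb E|\sum_{t=1}^T\bar\gamma(Y_t)|\lesssim\sqrt T$.

Property (P1) is immediate, and (P2) follows from (7). For (P3), the law $P_0(x,\cdot)$ is log-concave, being a convolution of a binomial and a Poisson law. Its hazard and reversed hazard rates are therefore monotone, and $P_0(x,x\pm1)\ge c$. The property passes to $P$, since $P_0/2\le P\le2P_0$ for $0<|x-y|\le\ell$ and $P$ has no longer jumps.

For (P4), note that $\mathcal K(v,1)=-q(1)(v-1)^{k-2}e^{\lambda(v-1)}$. By (4), $\bar\gamma$ equals $-q(1)\lambda^{2-k}\Pi_{k-2}$ on $W$, up to a negligible error. As $k\ge3$, it follows that $|\bar\gamma|\lesssim\lambda^{-1/2}$ and that the mean of $\bar\gamma$ is negligible. Up to a negligible error, the drift is
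$$\theta-ax+\tau\{\pi(x-1)\bar\gamma(x-1)/\pi(x)-\bar\gamma(x)\},$$
which gives the first bound.

Next, $\bar P_\tau$ is the average of $P_0$ and another $\pi$-stationary transition matrix. By (5), its norm on centred functions in $L^2(\pi)$ is at most $1-a/2$. So $\mathrm{Var}\sum_t\bar\gamma(Y_t)\lesssim T$ under $\bar P_\tau$. The path law of $\bar P_\tau$ differs negligibly from that of $P$, and the second bound follows.

**Step 2. Regularity of the histogram.** Let $e_1,e_2,\dots$ be the excursions from a state $x$, where $e_j$ runs from the $j$th visit at times $t\ge1$ to the next visit. They are i.i.d. and independent of the time of the first visit. Each visits $y\ne x$ on average $\pi(y)/\pi(x)$ times. Let $\mathcal R=\#\{x:L(x)>0\}$.

**Lemma A.2.** *(a) Outside a negligible event, $Y_1,\dots,Y_T\in W$, $\mathcal R\lesssim n$, and*
$$|L(y)-L(x)|\lesssim\sqrt{rL(x)}+r+rL(x)/\sqrt\lambda$$
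*for all $x\in W$ and all $y$ with $1\le r=|y-x|\le\sqrt\lambda/\ell$.*

*(b) Uniformly in $m\ge1$, $\ \mathbb E\,\#\{x\in W:L(x)=m\}\lesssim1$.*

*Proof.* (a) The first assertion follows from stationarity, and it gives $\mathcal R\lesssim\sqrt\lambda$. If $T\le\lambda$, then (P4) and Azuma's inequality give $\mathcal R\lesssim\sqrt T$.

Let $\epsilon$ be the probability that the chain started at $y$ reaches $x$ before returning. Let $h(v)$ be the probability of hitting $y$ before $x$ from $v$. Stationarity, (P1) and the Cauchy–Schwarz inequality along the $r$ unit steps between $x$ and $y$ give
$$\pi(y)\epsilon=\langle h,(I-P)h\rangle_\pi=\tfrac12\sum_{v,v'}\mu(v,v')\{h(v)-h(v')\}^2\ge c\pi(y)/r .$$
The number $N$ of visits to $y$ in one excursion from $x$ is positive with probability $\epsilon\pi(y)/\pi(x)$, and is then geometric with parameter $\epsilon$. Thus $\mathbb EN^j\le Cj!(Cr)^{j-1}$.

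By Bernstein's inequality, outside a negligible event, the first $m$ excursions visit $y$ a total of $m\pi(y)/\pi(x)+O\{\ell^2(\sqrt{rm}+r)\}$ times, for all $m\le T$. Likewise, at most $\ell^2r$ visits to $y$ precede the first visit to $x$. Take $m=L(x)-1$ and $m=L(x)$, and use (P1).

(b) Fix $x\in W$. Let $u(t)$ be the probability that an excursion from $x$ is longer than $t$, and put $\mathcal G_t=\sum_{s=0}^tP^s(x,x)$. The last exit decomposition gives $u(t)\mathcal G_t\le1$.

Let $t\le\lambda/\ell^{C_1}$ with $C_1$ large. By (P4) and Doob's inequality, the chain started at $x$ stays within $3\ell\sqrt t$ of $x$ until time $t$ with probability at least $1/2$. Each such state $y$ is visited on average at most $\mathcal G_t\pi(y)/\pi(x)\le C\mathcal G_t$ times. Hence $t+1\le C\ell\sqrt{t+1}\,\mathcal G_t$. By monotonicity,
$$u(t)\lesssim\{1+\min(t,\lambda)\}^{-1/2}\qquad\text{for all }t\ge0.$$

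The first visit to $x$ occurs at time $t$ with probability $\pi(x)u(t-1)$. Conditioning on the total length of the first $m-1$ excursions, we get
$$\mathbb P\{L(x)=m\}\le\sup_s\pi(x)\sum_{t=0}^su(t)u(s-t)\le2\sup_s\,u(\lceil s/2\rceil)\,\pi(x)\sum_{t=0}^su(t).$$
For $s\le\lambda$ the last product is $\lesssim\pi(x)\le C\lambda^{-1/2}$. For $s>\lambda$ it is $\lesssim\lambda^{-1/2}$, because $\pi(x)\sum_{t\ge0}u(t)=1$. Summing over $x\in W$ proves (b). ∎

Splitting according to whether $L(x)\le n$, we obtain
$$\mathbb E\sum_{x:L(x)>0}L(x)^{-1/2}\lesssim\sqrt n. \tag{9}$$

**Step 3. Cancellation between cells.** Below, each occupied cell contributes a quadratic remainder of order one. The next lemma shows that these remainders add up to $\sqrt n$ instead of $n$.

**Lemma A.3.** *For $x\in W$ let $\Phi_x(e,e')$ be a function of two excursions from $x$, centred in each argument, with $\mathbb E\Phi_x(e_1,e_2)^2\lesssim1$. Suppose that one of the following holds for all $x$:*

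*(a) $\Phi_x$ depends on each excursion only through its first step and, if that step leads to $x+1$, its second step;*

*(b) $\Phi_x(e,e')=\alpha(e)\chi(e')$, where $\alpha$ depends on the last step, $\chi$ depends on the first step, and both are centred and bounded by $C$.*

*Put $Q_x=\sum_{i\ne j\le L(x)}\Phi_x(e_i,e_j)$. Then*
$$\mathbb E\,\Big|\sum_{x\in W:\,L(x)\ge2}\frac{\mathbb E(Q_x\mid\mathcal F_T)}{L(x)-1}\Big|\lesssim\sqrt n .$$

*Proof.* Use a piecewise linear partition of unity with nodes at the powers of two to write
$$\frac{\mathbf 1\{m\ge2\}}{m-1}=\sum_M\eta_M(m),\qquad 0\le m\le T,$$
the left side being zero for $m<2$. There are $O(\ell)$ values of $M$. The function $\eta_M$ vanishes outside $[2,M]$, is bounded by $C/M$, and has Lipschitz constant $C/M^2$. It suffices to treat one $M$.

*Martingale representation.* Put $D_j=\sum_{i<j}\{\Phi_x(e_i,e_j)+\Phi_x(e_j,e_i)\}$. If $x$ has been visited exactly $j$ times during $[1,t]$, set
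$$\xi_t^x=\mathbf 1\{1\le j\le M\}\,\{\mathbb E(D_j\mid\mathcal F_{t+1})-\mathbb E(D_j\mid\mathcal F_t)\}.$$
These are martingale differences. Let $Z_x=\sum_{t=1}^{T-1}\xi_t^x$. Since $D_j$ has conditional mean zero at the start of $e_j$, we have $Z_x=\mathbb E(Q_x\mid\mathcal F_T)$ on $\{L(x)\le M\}$. Moreover,
$$\sum_t\mathbb E(\xi_t^x)^2\le\mathbb P\{L(x)>0\}\sum_{j\le M}\mathbb ED_j^2\lesssim M^2\,\mathbb P\{L(x)>0\}.$$

*Locality.* We claim that $\xi_t^x$ is negligible when $|Y_t-x|>2\ell^3$. In case (a) it is zero. In case (b) it is bounded by $CT|h(Y_{t+1})-h(Y_t)|$, where $h(v)$ is the expected value of $\alpha$ at the step that first reaches $x$ from $v$.

Let $x+\ell<r\le x+\ell^3$. A chain started above $r$ first enters $(-\infty,r]$ within $\ell$ of $r$. By (P3) it enters exactly at $r$ with probability at least $c$. Thus the oscillation of $h$ on $[r,\infty)$ is at most $1-c$ times its oscillation on $[r-\ell,\infty)$. Iterating, the oscillation on $[x+\ell^3,\infty)$ is at most $Ce^{-c\ell^2}$. The same argument applies below $x$, and the claim follows.

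At each time, only $O(\ell^3)$ of the $\xi_t^x$ are therefore not negligible. For constants $|\phi(x)|\le1$, the Cauchy–Schwarz inequality gives, up to a negligible term,
$$\mathbb E\Big\{\sum_x\phi(x)Z_x\Big\}^2\lesssim M^2\sum_x\phi(x)^2\,\mathbb P\{L(x)>0\}. \tag{10}$$

*The random weights.* Put $b_x=\eta_M(L(x))$ on $W$, and $b_x=Z_x=0$ elsewhere. We claim that
$$\mathbb E\sum_x(b_{x+r}-b_x)^2\lesssim r/M^2,\qquad r\ge1. \tag{11}$$
At most $2N$ terms are nonzero, where $N=\#\{x\in W:1\le L(x)\le M\}$. Lemma A.2(b) gives $\mathbb EN\lesssim\min(M,\sqrt\lambda)$. If $r\ge\min(M,\sqrt\lambda/\ell)$, bound each term by $C/M^2$. Otherwise, Lemma A.2(a) shows that each term is $\lesssim M^{-4}(rM+r^2M^2/\lambda)$ outside a negligible event. Both cases give (11).

Finally, expand $\sum_xZ_xb_x$ in the Haar basis of an interval of dyadic length at most $2|W|$ containing $W$. The basis functions of level $r$ are $\phi=(2r)^{-1/2}(\mathbf 1_I-\mathbf 1_{I+r})$ with $|I|=r$, and their supports are disjoint. Summing over one level, (10) and (11) give
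$$\sum_\phi\mathbb E\langle Z,\phi\rangle^2\lesssim\frac{M^2\,\mathbb E\mathcal R}{r}\lesssim\frac{M^2n}{r},\qquad\sum_\phi\mathbb E\langle b,\phi\rangle^2\lesssim\frac r{M^2}.$$
The constant basis function obeys the same bounds, with $r$ the length of the interval. By the Cauchy–Schwarz inequality, each of the $O(\ell)$ levels contributes $\lesssim\sqrt n$. ∎

**Step 4. Rearrangements that preserve the histogram.** Write $\approx$ for equality up to an error $\lesssim\sqrt n$. For $Y_s=x\in W$ define
$$A_s(y)=\frac{\mathbf 1\{Y_{s+1}=x+1,\ Y_{s+2}=y\}}{P(x,x+1)P(x+1,y)},\qquad B_s(y)=\frac{\mathbf 1\{Y_{s+1}=y\}}{P(x,y)},$$
whenever the denominators are positive. Both are functions of the excursion starting at $s$, and both have mean one.

Fix $x\in W$ and $|y-x|<\ell$. Take a path of length $T-1$ with one marked transition $x\to y+1$ and one marked transition $x\to y$. Inserting the state $x+1$ into the first or into the second transition gives two paths of length $T$, containing respectively
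$$(x,x+1,y+1),\ (x,y)\qquad\text{and}\qquad(x,y+1),\ (x,x+1,y).$$
This is a bijection between marked paths of the two kinds. It preserves $L$, $Y_1$ and $Y_T$, and $V$ is larger by one on the first path.

Let $s$ and $t$ denote the marked visits. Multiply the probability of the first path by $A_s(y+1)B_t(y)$, and that of the second by $B_s(y+1)A_t(y)$. Both products equal the probability of the short path divided by $P(x,y)P(x,y+1)$. Thus, for any bounded function $\Psi$ of the path,
$$\mathbb E\sum_{s\ne t}A_s(y+1)B_t(y)\,\Psi(\sigma_{st}Y)=\mathbb E\sum_{s\ne t}B_s(y+1)A_t(y)\,\Psi(Y). \tag{12}$$
Here $\sigma_{st}$ moves the entry $Y_{s+1}$ to just after $Y_t$. The sums run over visits to $x$ whose patterns lie within $[1,T]$.

Let $\psi^+$ be $\psi$ evaluated with $V+1$ in place of $V$, so that $\psi^+(\sigma_{st}Y)=\psi(Y)$. At unattainable arguments we put $\psi=0$. Define
$$\Xi^+=\sum_{s=1}^{T-2}\sum_y\gamma(Y_s,y)\{A_s(y+1)+B_s(y)-1\},\qquad \Xi^-=\sum_{s=1}^{T-2}\sum_y\gamma(Y_s,y)\{A_s(y)+B_s(y+1)-1\}.$$
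By (P1) and (P2), the inner sums are bounded functions of $(Y_s,Y_{s+1},Y_{s+2})$.

We first show that
$$\mathbb E\,\psi\,\Xi^+\approx\mathbb E\,\psi^+\Xi^-. \tag{13}$$
In (12) take $\Psi=\psi^+\gamma(x,y)/(L(x)-1)$ on $\{L(x)\ge2\}$ and $\Psi=0$ otherwise, and sum over $x$ and $y$.

Adding the patterns that start in $[1,T]$ and end after $T$ changes each side by $O(1)$. Indeed, at most two states $x$ are concerned, each with $O(L(x))$ extra pairs. In a nonzero pair, the unobserved factor has conditional mean at most $C$ given $\mathcal F_T$. The other factor is $\mathcal F_T$-measurable, and its sum against $|\gamma(x,\cdot)|$ is bounded by (P2).

For sums over $m=L(x)$ visits we have
$$\frac1{m-1}\sum_{s\ne t}A_sB_t=\sum_s(A_s+B_s-1)+\frac1{m-1}\sum_{s\ne t}(A_s-1)(B_t-1).$$
The linear terms add up to $\Xi^\pm$, apart from $O(1)$ end terms and the states with $L(x)=1$. Lemma A.2(b) controls the latter. On the left side of (12), the quadratic terms have kernel
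$$\Phi_x(e,e')=\sum_y\gamma(x,y)\{A(e;y+1)-1\}\{B(e';y)-1\}.$$
By (P2), each of its $O(\ell)$ summands has bounded second moment, so Lemma A.3(a) applies. The right side is treated in the same way. This proves (13).

Next we remove the shift in $V$ by showing that
$$\mathbb E\,\psi^+\Xi^-\approx\mathbb E\,\psi\,\Xi^-. \tag{14}$$
Let $x^*$ be the smallest most visited state, so that $L(x^*)\ge T/\mathcal R$. Apply (12) with $y=x$ and
$$\Psi=\psi^+\Xi^-\,\frac{\mathbf 1\{x^*=x,\ L(x)\ge2\}}{L(x)(L(x)-1)},$$
and sum over $x\in W$. A move $\sigma_{st}$ changes $\Xi^-$ by $O(1)$. Hence
$$\mathbb E\,\psi\,\Xi^-\Theta^+=\mathbb E\,\psi^+\Xi^-\Theta^-+O(1),$$
where $\Theta^\pm$ are the bounded averages of the two products in (12) over pairs of visits to $x^*$. By Hoeffding's inequality and Lemma A.2(a), $|\Theta^\pm-1|\lesssim(n/T)^{1/2}$ outside a negligible event. The $s$th summand of $\Xi^-$ has conditional mean $\bar\gamma(Y_s)$ given $\mathcal F_s$. So $\mathbb E|\Xi^-|\lesssim\sqrt T$ by (P4), and (14) follows.

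**Step 5. The score.** Put
$$\chi(x,y)=\frac{K(x-1,y-1)-K(x-1,y)}{\mu(x,y)},\qquad\alpha(v,x)=\frac{\mathbf 1\{v=x-1\}\,\pi(x)}{\mu(x-1,x)}-1 .$$
In the $s$th summand of $\Xi^+-\Xi^-$, the $B$ terms equal $(\nu/\mu-\chi)(Y_s,Y_{s+1})$. The $A$ terms equal $\{1+\alpha(Y_s,Y_{s+1})\}\chi(Y_{s+1},Y_{s+2})$. Consequently
$$\Xi^+-\Xi^-=\Sigma+\mathcal I+O(1),\qquad\mathcal I=\sum_{t=1}^T\alpha(Y_{t-1},Y_t)\chi(Y_t,Y_{t+1}).$$
By (13) and (14), it remains to show that $\mathbb E\,\psi\,\mathcal I\approx0$.

For an excursion $e$ from $x\in W$, let $\chi(e)$ and $\alpha(e)$ be the values at its first and last step. Both are bounded. Both are centred, since $\sum_y\mu(x,y)\chi(x,y)=0$ and the last step starts from $v$ with probability $\mu(v,x)/\pi(x)$.

Suppose $L(x)=m\ge2$, and let $\alpha_0$ be the value of $\alpha$ at the step into the first visit. The contribution of $x$ to $\mathcal I$ is
$$\alpha_0\chi(e_1)+\sum_{i=1}^{m-1}\alpha(e_i)\chi(e_{i+1}).$$
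Permuting $e_1,\dots,e_{m-1}$ preserves both $\mathcal D_T$ and the probability of the path. In $\mathbb E\,\psi\,\mathcal I$ we may therefore replace this contribution by its average over permutations,
$$\frac1{m-1}\sum_{i\ne j\le m}\alpha(e_i)\chi(e_j)+\frac{\alpha_0-\alpha(e_m)}{m-1}\sum_{j=1}^{m-1}\chi(e_j).$$
The first terms are covered by Lemma A.3(b). By Hoeffding's inequality the second terms are $\lesssim m^{-1/2}$ outside a negligible event, so (9) applies to them. It also covers the states with $m=1$. This proves (8) and the theorem. ∎

### Proof of Theorem 4.3

Now let $P$ be the transition matrix of (1), and let $\|\cdot\|_2$ be the $L^2$ norm under the stationary law. Fix $z=e^{i\omega}$ with $\omega\in[\pi/2,\pi]$. Put $u(y)=z^y$ and $\varphi=\varphi_{G_T}(z)$, so that $|\varphi|\le e^{-\theta}$. All bounds are uniform in $\omega$.

We have $Pu(y)=z^y(p+a/z)^yg(z)$. Poisson approximation of the binomial law gives $|Pu(y)-\varphi u(y)|\le2(a^2y+|ay-\theta|)$. Since $\mathrm{Var}\,Y_t\le C/a$, telescoping yields
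$$\|P^ju-\varphi^ju\|_2\le Cj\sqrt a .$$
For $j\le1/a$ we also have $|P^ju(y)|^2\le|1+p^j(z-1)|^{2y}\le(1-cja)^y$. By convexity of $g$, for $0\le s\le1$,
$$\mathbb E(1-s)^{Y_t}=\prod_{i\ge0}g(1-p^is)\le\exp\{-(1-G_T(0))s/a\}.$$
Hence $\|P^ju\|_2\le e^{-cj}$ for $j\le1/a$.

Let $h=\sum_{j<\ell^2}P^ju$. Then $\|u-(h-Ph)\|_2$ is negligible and $\|h-u/(1-\varphi)\|_2\le C\ell^4\sqrt a$. With the martingale differences $d_t=u(Y_t)-Pu(Y_{t-1})$, this gives
$$\sqrt T\,\widehat g_T(z)=\frac1{\sqrt T(1-\varphi)}\sum_{t=2}^Td_t+r_T,\qquad\|r_T\|_2\le C(\ell^4\sqrt a+T^{-1/2})\le Cn^{-1/2}.$$
The conditional mean of $|d_t|^2$ is $1-|Pu(Y_{t-1})|^2$. So $T^{-1}\sum|d_t|^2$ differs from $1-|\varphi|^2$ by $O(\sqrt a+T^{-1/2})$ in $L^1$. Uniformly in $x$, therefore,
$$\widehat F_T(x)-F_{G_T}(x)=\frac2T\,\mathrm{Re}\,\Omega(x)+O_P(n^{-1/2}),\qquad\Omega(x)=\int_{\pi/2}^x\sum_{s<t}d_t\bar d_s\,\frac{d\omega}{|1-\varphi|^2}.$$

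Fix $x$ and put $\beta(j)=\int_{\pi/2}^xe^{ij\omega}|1-\varphi|^{-2}d\omega$. By Parseval's identity, $\sum_j|\beta(j)|^2\le C$. Define
$$N_t(y)=\sum_{s=2}^t\big[\beta(y-Y_s)-\mathbb E\{\beta(y-Y_s)\mid Y_{s-1}\}\big].$$
Then $\Omega(x)=\sum_t\{N_{t-1}(Y_t)-PN_{t-1}(Y_{t-1})\}$, and so $\mathbb E|\Omega(x)|^2\le\sum_t\mathbb E|N_{t-1}(Y_t)|^2$.

The Kolmogorov–Rogozin inequality [13] states that a sum of $j$ independent integer variables, each with all atoms at most $1-c$, has all atoms at most $C/\sqrt j$. The law $P^j(v,\cdot)$ contains the independent summands $p^i\circ\varepsilon$, $i<\min(j,1/a)$. Their atoms are at most $1-c$, by (A.2) and $p^i\ge1/4$. Hence
$$\sum_{j=1}^T\sup_{v,v'}P^j(v,v')\le C(\sqrt T+T\sqrt a)\le CT/n .$$
The predictable variation of $N_T(y)$ is thus bounded by a nonnegative additive functional whose mean, from any initial state, is at most $CT/n$. By the Markov property its $r$th moment is at most $r!(CT/n)^r$. For any $A$, it is therefore $O(\ell T/n)$ with probability at least $1-T^{-A}$.

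Freedman's inequality [7] states that a real martingale with increments bounded by $b$ exceeds $r$, while having predictable variation at most $v$, with probability at most $\exp\{-r^2/(2v+2br)\}$. Applied to real and imaginary parts, it gives
$$\mathbb P\big\{|N_t(y)|>C_A\ell\sqrt{T/n}\big\}\le CT^{-A}.$$
Take a union bound over $y\le T^{\kappa+3}$, and use $|N_t|\le CT$ and $\mathbb P(Y_t>T^{\kappa+3})\le\theta T^{-3}$. We get $\mathbb E|N_{t-1}(Y_t)|^2\le C\ell^2T/n$. Hence $\mathbb E\|\Omega/T\|^2\le C\ell^2/n$, which proves the theorem. ∎

### Proof of Theorem 4.4

(i) Write $\varphi$ and $\widetilde\varphi$ for the two functions, and fix $z=e^{i\omega}\ne1$. Define $r>0$ by $\mathrm{Re}\{1/(1-\varphi)\}=1/(2r)$. Then $\varphi$ lies on the circle with centre $1-r$ and radius $r$, and
$$1-r-\varphi=re^{i\eta},\qquad\eta=2\arg(1-\varphi).$$
The inequality $f_G\le f_{\widetilde G}$ says that $\widetilde\varphi$ lies on or inside this circle. Equivalently,
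$$2r\,\mathrm{Re}\{(\widetilde\varphi-\varphi)e^{-i\eta}\}\ge|\widetilde\varphi-\varphi|^2. \tag{15}$$

Since $\varphi'(1)=0$, the ratio $(1-\varphi)/|1-z|^2$ extends to a real-analytic function on the whole unit circle. It has positive real part, its value at $z=1$ being $(\theta+\mathrm{Var}\,G)/2$. Thus $\eta$ is real-analytic on the circle. Choose $E$ analytic on the closed unit disc with $\mathrm{Im}\,E=-\eta-\theta\sin\omega$ on the circle.

The means agree, so $\widetilde g-g=(1-z)^2d(z)$ with $d$ analytic on the closed disc. On the circle,
$$\widetilde\varphi-\varphi=-|1-z|^2e^{\theta(\cos\omega-1)}e^{-i\theta\sin\omega}\,z\,d(z).$$
By (15), the analytic function $-zd(z)e^{E(z)}$ has nonnegative real part on the circle, and this real part is positive wherever $z\ne1$ and $d(z)\ne0$. The function vanishes at the origin. The mean value property forces $d\equiv0$.

(ii) By analyticity the equality holds on $(0,2\pi)$. Put $\varphi_0=e^{2\theta'(\cos\omega-1)}$. Then $\varphi$ lies on the circle with diameter $[\varphi_0,1]$, so $\mathrm{Re}\,\varphi\ge\varphi_0>0$. Therefore $\varphi$, and with it $g$, has winding number zero. Hence $g$ has no zeros in the closed disc.

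The harmonic function
$$\log|g(z)|+(\theta-2\theta')\,\mathrm{Re}(z-1)$$
equals $\log(|\varphi|/\varphi_0)\ge0$ on the circle and vanishes at $z=1$. By the minimum principle its outward derivative there, $2\theta-2\theta'$, is at most zero. Thus $\theta\le\theta'$ and $f_G=f_{\mathsf{Po}(\theta')}\le f_{\mathsf{Po}(\theta)}$. Part (i) gives $G=\mathsf{Po}(\theta)$, and then $\theta=\theta'$. ∎

### Proof of Theorem 4.5

Since $\bar Y/\lambda\to1$ in probability, the threshold for $R_T$ has order $\ell^2/\sqrt n$. By Theorem 4.3,
$$R_T=\Delta(G_T)+O_P(\ell/\sqrt n),\qquad\Delta(G)=\inf_{\theta'>0}\|F_G-F_{\mathsf{Po}(\theta')}\|. \tag{16}$$
Under (3) we apply that theorem along subsequences on which $\delta$ converges.

Let $G$ be as in (ii). The distance in (16) is positive for each $\theta'$ by Theorem 4.4, and it diverges as $\theta'\to0$. Its limit as $\theta'\to\infty$ could vanish only if $f_G=1$ on $[\pi/2,\pi]$. This is impossible, since $f_G$ is analytic on $(0,2\pi)$ and unbounded near $0$. Hence $\Delta(G)>0$, which proves (ii).

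Next we show that $\Delta(G_\delta)\ge c\delta$ on $[0,\delta_0]$. At $(\delta,\theta')=(0,\theta)$, the derivatives of $f_{G_\delta}$ and $f_{\mathsf{Po}(\theta')}$ are a common positive function times
$$\mathrm{Re}\{H(z)e^{-\theta(z-1)}\}\qquad\text{and}\qquad2\,\mathrm{Re}(z-1),$$
respectively. If these were linearly dependent on an arc, analyticity would make $H(z)e^{-\theta(z-1)}$ a multiple of $z-1$. This contradicts $H'(1)=0$ and $H\ne0$. Therefore
$$\|F_{G_\delta}-F_{\mathsf{Po}(\theta')}\|\ge c(\delta+|\theta'-\theta|)$$
near $(0,\theta)$. Outside a neighbourhood of that point, the distance is bounded below by the preceding paragraph and compactness.

It remains to study $U_T$ under (3), including $\delta=0$. The $j$th factorial cumulant of $Y_t$ is that of $\varepsilon_t$ divided by $1-p^j$. So $\mathbb E(Y_t-\lambda)^{2j}\le C\lambda^j$, and (4) gives $\mathbb E\Pi_j(Y_t)^2\le C\lambda^j$. Put $\bar\Pi_j=T^{-1}\sum_t\Pi_j(Y_t)$. By (5), for $1\le j\le k$,
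$$\mathbb E\bar\Pi_j=\frac{\delta\,k!\,q(1)}{1-p^k}\mathbf 1\{j=k\},\qquad\mathrm{Var}\,\bar\Pi_j\le C\lambda^j\min(1,\lambda/T).$$
The derivative in $U_T$ equals $\sum_{j=0}^k\binom kj\bar\Pi_j(-\bar\Pi_1)^{k-j}$. Hence, for a constant $c_0\ne0$,
$$U_T=\{c_0+o_P(1)\}\,\delta\,(Ta^{k-1})^{1/2}+O_P(1). \tag{17}$$

Part (i) follows from (16) and (17) with $\delta=0$. In part (iii), either $\delta\ge c\ell^3/\sqrt n$ and $R_T$ exceeds its threshold, or $\delta(Ta^{k-1})^{1/2}\ge c\ell^3$ and $|U_T|$ does, in each case with probability tending to one. ∎

## References

[1] Bartlett MS. The spectral analysis of point processes. J R Stat Soc B. 1963;25:264–296.

[2] Chen X, Li WV, Marcus MB, Rosen J. A CLT for the $L^2$ modulus of continuity of Brownian local time. Ann Probab. 2010;38:396–438.

[3] Diaconis P, Freedman D. De Finetti's theorem for Markov chains. Ann Probab. 1980;8:115–130.

[4] Diaconis P, Sturmfels B. Algebraic algorithms for sampling from conditional distributions. Ann Statist. 1998;26:363–397.

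[5] Drost FC, van den Akker R, Werker BJM. The asymptotic structure of nearly unstable non-negative integer-valued AR(1) models. Bernoulli. 2009;15:297–324.

[6] Faymonville M, Jentsch C, Weiß CH. Semi-parametric goodness-of-fit testing for INAR models. arXiv:2402.17425.

[7] Freedman DA. On tail probabilities for martingales. Ann Probab. 1975;3:100–118.

[8] Hudecová Š, Hušková M, Meintanis SG. Tests for time series of counts based on the probability generating function. Statistics. 2015;49:316–337. arXiv:1410.6172.

[9] Hudecová Š, Hušková M, Meintanis SG. Specifications tests for count time series models with covariates. arXiv:2310.10331.

[10] Ispány M, Pap G, van Zuijlen MCA. Asymptotic inference for nearly unstable INAR(1) models. J Appl Probab. 2003;40:750–765.

[11] Meintanis SG, Karlis D. Validation tests for the innovation distribution in INAR time series models. Comput Stat. 2014;29:1221–1241.

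[12] Poreda SJ. A characterization of badly approximable functions. Trans Amer Math Soc. 1972;169:249–256.

[13] Rogozin BA. An estimate for concentration functions. Theory Probab Appl. 1961;6:94–97.

[14] Schweer S. A goodness-of-fit test for integer-valued autoregressive processes. J Time Ser Anal. 2016;37:77–98.

[15] Weiß CH. Goodness-of-fit testing of a count time series' marginal distribution. Metrika. 2018;81:619–651.

[16] Young LC. An inequality of the Hölder type, connected with Stieltjes integration. Acta Math. 1936;67:251–282.
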